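# Gradient descent in soft committee machines stalls at a permutation point, then breaks the symmetry and recovers the teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation points, where hidden neurons collide, have been proposed as a cause of the slow phases of training. We prove that they are such a cause in the soft committee machine, and we follow training through the slow phase to the recovery of the teacher. A student with $K$ error-function neurons learns an orthonormal teacher with $M\le K$ neurons in dimension $d\to\infty$. It starts from random weights and uses gradient flow or on-line gradient descent with a small learning rate. We show that all $K$ neurons first collide at an explicit permutation point. They stay there for a time $(1+o(1))\log d/(2\lambda)$, with an explicit rate $\lambda\approx 1/(4K)$. If $K\ge M^{2+\delta}$ is large, then with high probability exactly one student neuron moves to each teacher neuron, and the loss drops from order $M$ to below $1/K$. The successful neurons can be read off from the initialization. For $K=M$, gradient flow converges exactly to the teacher with probability bounded away from zero, and with probability tending to one if $M=2$.

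## 1 Introduction

If two hidden neurons have the same weights, gradient descent never separates them. Brea, Simsek, Illing and Gerstner [1] studied the critical points at which such collisions occur and named them *permutation points*. They suggested that the flat regions around these points help explain the plateaus seen in learning curves. This raises three questions that the geometry of the landscape does not settle. Does a randomly initialized network come near a permutation point? How long does it stay? Does it find a good solution afterwards?

The standard model for these questions is the soft committee machine [3, 4]. Since 1995, numerical integration and linear stability analysis have supported the following picture: the student neurons become alike, the loss stalls, and each teacher neuron is eventually claimed by a student neuron. Rigorous derivations of the order-parameter equations cover bounded time intervals [6], and so end before the plateau does. The last stage is the difficult one. The plateau is left in a random direction of a space of dimension $(K-1)(M-1)$, so no symmetric ansatz describes a typical run.

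This paper contributes:

(i) A proof that gradient flow drives all student neurons to a common permutation point, for every teacher network with a non-zero linear component (Proposition 1).

(ii) The location, length and exit direction of the plateau for orthonormal teachers and all $K\ge M\ge2$ (Proposition 2 and Theorem 1).

(iii) As the main result, a proof that a student of width $K\ge M^{2+\delta}$ then recovers every teacher neuron (Theorem 2).

(iv) Exact recovery with positive probability for $K=M$ (Theorem 3).

## 2 Related Work

**Critical points induced by symmetry.** Fukumizu and Amari [2] showed that duplicating a neuron preserves criticality, and linked this to plateaus. The resulting critical sets are counted in [1, 8]. For $K=M$, the point in Proposition 2 is the symmetric solution of Saad and Solla [3]. It computes the optimal one-neuron approximation of the teacher found in [9].

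**Plateaus in on-line learning.** Saad and Solla [3] obtained the escape rate for $K=M$ by linearizing within a symmetric ansatz. Biehl, Riegler and Wöhler [5] predicted that the plateau length is logarithmic in the initial asymmetry. Wider students are studied in [10], and recent work treats extensive width [11] and convolutional networks [12]. High-dimensional limit theorems for the dynamics appear in [6, 7].

**Convergence to a teacher.** The general results for noiseless mean-field training assume that the flow converges [13, 14]. At finite width there are guarantees for a single ReLU teacher neuron [15], for truncated gradient descent on teachers with absolute-value neurons [16], and for the correlation loss, under which students do not interact [17]. The closest result is that of Ren, Nichani, Wu and Lee [18], who prove recovery of orthogonal teachers for even activations whose Hermite expansion starts above degree two. In their setting too, the largest initial overlaps select the successful neurons. A sigmoid has a dominant linear component, which couples all neurons strongly and makes them collide before they specialize.

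To our knowledge, Theorem 2 is the first proof of specialization from random initialization for a sigmoidal committee with an arbitrary number of teacher neurons. Two of our tools are classical. Theorem 1 adapts the analysis of exits from a saddle [19]. Theorem 2 uses the fact that identical Riccati equations evolve by a common Möbius map, which is familiar from coupled oscillators [20].

## 3 Preliminaries

Let $g(z)=\operatorname{erf}(z/\sqrt2)$ and $x\sim N(0,\mathrm{Id}_d)$. The student, the teacher and the loss are
$$f(x)=\sum_{i=1}^Kg(w_i\cdot x),\qquad f^*(x)=\sum_{n=1}^Mg(v_n\cdot x),\qquad L=\frac\pi4\,\mathbb E(f-f^*)^2 .$$
Except in Proposition 1, the $v_n$ are orthonormal and $K\ge M\ge2$. The initial weights are independent $N(0,\sigma^2\mathrm{Id}/d)$ vectors, for any fixed $\sigma>0$.

On-line gradient descent draws a fresh $x$ at every step and sets
$$w_i\leftarrow w_i-\frac\eta d\,\Delta_i\,x,\qquad \Delta_i=\frac\pi2\big(f(x)-f^*(x)\big)g'(w_i\cdot x).$$
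Step $k$ corresponds to time $\tau=\eta k/d$. By $\eta=0$ we mean the gradient flow $\dot w_i=-\nabla_{w_i}L$.

Put $u_i=w_i/\sqrt{1+|w_i|^2}$ and $t_n=v_n/\sqrt{1+|v_n|^2}$. For unit vectors, $t_n=tv_n$ with $t=1/\sqrt2$. With $\kappa=\arcsin$, the Gaussian integral in [3] gives
$$L=\tfrac12\sum_{i,j}\kappa(u_i\cdot u_j)-\sum_{i,n}\kappa(u_i\cdot t_n)+\tfrac12\sum_{n,k}\kappa(t_n\cdot t_k).\tag1$$
Let $\phi(u)=\sum_j\kappa(u\cdot u_j)-\sum_n\kappa(u\cdot t_n)$. By the chain rule, gradient flow satisfies
$$\dot u_i=-G(u_i)\nabla\phi(u_i),\qquad G(u)=(1-|u|^2)\big(\mathrm{Id}-(2-|u|^2)uu^\top\big),\tag2$$
$$\frac{d}{d\tau}|w_i|^2=-2(1-|u_i|^2)\,u_i\cdot\nabla\phi(u_i).\tag3$$

The *order parameters* are $X=(R,P)$. Here $R_{in}=w_i\cdot v_n$, and $P$ is the Gram matrix of the components $w_i^\perp$ orthogonal to the teacher. Gradient flow induces a smooth equation $\dot X=F_0(X)$ that does not depend on $d$. We call $X$ *symmetric* if it is invariant under all permutations of students and of teachers.

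Let $\mathcal D$ be the space of $K\times M$ matrices whose rows and columns sum to zero, viewed as perturbations of $R$. Let $\Pi$ be the orthogonal projection onto $\mathcal D$. The *initial asymmetry*
$$\Xi=\sqrt d\,\Pi R(0)$$
is an isotropic Gaussian on $\mathcal D$, and its law does not depend on $d$.

A critical point with $w_1=\dots=w_K$ is a permutation point of order $K-1$ in the terminology of [1], with the output weights held fixed.

## 4 Main results

### 4.1 Training leads to a permutation point

**Proposition 1.** *Let $K\ge2$ and $f^*=\sum_nc_ng(v_n\cdot x)$, where the $c_n$ and the Gram matrix of the $v_n$ are arbitrary and fixed. Assume $\sum_nc_nt_n\ne0$. There are a critical point with $w_1=\dots=w_K$ and a constant $c>0$ with the following property. For every $\varepsilon>0$ there is $C$ such that, with probability tending to one as $d\to\infty$, gradient flow is within $\varepsilon$ of this point for all $C\le\tau\le c\log d$.*

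**Proposition 2.** *For an orthonormal teacher this point, denoted $X^*$, is*
$$u_1=\dots=u_K=a\sum_nv_n,\qquad a^2=\frac1{K^2+\sqrt{K^4-K^2+M^2}} .$$
*Among symmetric order parameters, $X^*$ is the only critical point and the strict minimum of $L$, and it is globally asymptotically stable. The Jacobian $DF_0(X^*)$ acts on $\mathcal D$ as multiplication by*
$$\lambda=\frac{a(1-Ma^2)}{(2-a^2)^{3/2}} .$$
*Its eigenvalues on $\mathcal D^\perp$ are strictly smaller than $\lambda$.*

For large $K$ we have $\lambda\sim1/(4K)$ and $L(X^*)\sim M(\pi-3)/12$.

**Proof sketch.** At initialization the students form a nearly regular simplex. Shrinking this simplex about its center, in the coordinates $u$, lowers the loss. The full proofs are in Appendix A.

### 4.2 Length of the plateau

For each $\Xi\in\mathcal D$ there is a unique gradient-flow trajectory with
$$X_\Xi(\tau)=X^*+e^{\lambda\tau}\Xi+O(e^{2\lambda\tau})\qquad(\tau\to-\infty),$$
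and it has $P=0$ (Appendix B).

**Theorem 1.** *Fix $K\ge M\ge2$ and $\sigma$. There is a deterministic time $T=T(d,\eta)$ with the following property. For all $\varepsilon,\tau_1>0$ there are $\eta_0>0$ and $C$ such that, for every $\eta\in[0,\eta_0]$ and all sufficiently large $d$,*
$$\Big|\frac T{\log d}-\frac1{2\lambda}\Big|\le\varepsilon,$$
*and with probability at least $1-\varepsilon$:*

*(i) $|X(\tau)-X^*|\le\varepsilon$ for $C\le\tau\le T-C$;*

*(ii) $|X(T+\tau)-X_\Xi(\tau)|\le\varepsilon$ for $|\tau|\le\tau_1$.*

**Proof sketch.** The deviation from the symmetric trajectory starts at order $d^{-1/2}$. By symmetry, its component in $\mathcal D$ grows without changing direction, and it outgrows all other components. The full proof is in Appendix B.

### 4.3 Recovery of the teacher by a wide student

**Theorem 2.** *For every $\delta>0$ there are $c>0$ and $K_0$ such that the following holds whenever $M\ge2$ and $K\ge\max(K_0,M^{2+\delta})$. There are $\eta_0>0$ and $\tau_2$, independent of $d$, such that for every $\eta\in[0,\eta_0]$ and all sufficiently large $d$, with probability at least $1-K^{-c}$, the indices*
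$$i_n=\arg\max_i\ \Xi_{in}\qquad(n=1,\dots,M)$$
*are distinct, and at time $T+\tau_2$*
$$|w_{i_n}-v_n|\le\frac1K\ \text{ for all }n,\qquad |w_i|\le\frac1{\sqrt K}\ \text{ for all other }i,\qquad L\le\frac1K .$$

Together, Theorems 1 and 2 locate the transition sharply. The loss of on-line learning falls from the plateau value to below $1/K$ after
$$(1+o(1))\,\frac{d\log d}{2\lambda\eta}$$
examples, where $o(1)$ refers to $d\to\infty$ followed by $\eta\to0$.

**Proof sketch.** Consider the overlaps of all students with one teacher neuron. The linear part of the loss pins their mean. The cubic part makes the rescaled overlaps obey $y_i'\approx y_i^2+b$, with the same forcing $b$ for all $i$. Such equations move all $y_i$ by one Möbius map, so the largest overlap reaches the pole while the others are still small.

This neuron then travels to the teacher neuron and cancels its attraction, which freezes the competitors. The condition $K\gg M^2$ ensures that no student is a serious candidate for two teacher neurons. The full proof is in Appendix C.

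### 4.4 Students of the same size as the teacher

**Theorem 3.** *Let $K=M$. There is $p_M>0$, with $p_2=1$, such that gradient flow converges to a permutation of the teacher with probability at least $p_M-o(1)$ as $d\to\infty$. For every $\varepsilon>0$, all small $\eta$ and all large $d$, on-line gradient descent is within $\varepsilon$ of such a permutation at a time $T+O(1)$, with probability at least $p_M-\varepsilon$.*

**Proof sketch.** We show that one exit direction leads to the teacher, and the set of such directions is open. For $M=2$ there are only two exit directions, and they are related by a permutation. The full proof is in Appendix D.

## 5 Discussion

In the soft committee machine, the suggestion of [1] holds in a precise form. Training is attracted to a permutation point of the highest order, and as $d\to\infty$ it spends almost all of the time before recovery there. Width has two effects. It lengthens the plateau in proportion to $K$. It also separates the competitions for the different teacher neurons, so that each has a single winner.

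The results have limits. We take $d\to\infty$ at fixed $K$ and $M$, and we do not quantify how large $d$ or how small $\eta$ must be. For $K>M$ we prove a loss of at most $1/K$, which gradient flow then maintains, but not convergence to exactly zero. Recovery with high probability for $M\le K\le M^2$ remains open, apart from $K=M=2$.

## A Proof of Propositions 1 and 2

**The invariant trajectory.** For a general teacher, define $R$ using an orthonormal basis of the teacher's span. Order parameters that are invariant under permutations of students, such as $(0,\sigma^2\mathrm{Id})$, are realized by
$$w_i=\mu+\nu\,e_i,\qquad \nu\ge0 .$$
Here the unit vectors $e_i$ form a centered regular simplex orthogonal to $\mu$ and to the teacher. The vector $\mu$ lies in the teacher's span enlarged by one direction. The flow preserves this form, and $(\mu,\nu)$ follows the gradient flow of $L/K$.

Put $N^2=1+|\mu|^2+\nu^2$, $m=\mu/N$ and $z=\nu/N$. The diagonal and off-diagonal overlaps $u_i\cdot u_j$ are $Q=|m|^2+z^2$ and $Q'=|m|^2-z^2/(K-1)$. Hence
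$$\partial_z\frac LK=z\big(\kappa'(Q)-\kappa'(Q')\big),\qquad \nabla_m\frac LK=\big(\kappa'(Q)+(K-1)\kappa'(Q')\big)m-\sum_nc_n\kappa'(m\cdot t_n)t_n.\tag4$$
Since $|Q'|\le Q$, the first expression is non-negative.

**Boundedness.** The set $\nu=0$ is invariant. For $\nu>0$, let $\Psi=\frac12|\mu|^2+\frac12\nu^2+\log\nu$. Along the vector field $\nabla\Psi=(\mu,\nu+1/\nu)$, the derivatives of $N$, $m$ and $z$ are $N$, $0$ and $1/(\nu N)$. So $\nabla\Psi\cdot\nabla L\ge0$. Thus $\Psi$ does not increase during training, and $\nu$ stays bounded.

With $\psi(y)=y\kappa'(y)$ we have
$$u_i\cdot\nabla\phi(u_i)=\psi(Q)+(K-1)\psi(Q')-\sum_nc_n\psi(u_i\cdot t_n).\tag5$$
This tends to $+\infty$ as $|\mu|\to\infty$ with $\nu$ bounded. By (3), $\mu$ stays bounded too.

**The limit.** A bounded trajectory of an analytic gradient flow converges to a critical point (Łojasiewicz). There $m\neq0$, by (4) and $\sum c_nt_n\ne0$. If $z>0$, then $|Q'|<Q$, which contradicts (4). So $z=0$. The second expression in (4) then shows that $m$ lies in the teacher's span and that $\nabla\phi(m)=0$.

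The true initial condition differs from $(0,\sigma^2\mathrm{Id})$ by $O(d^{-1/2})$ in probability. By Gronwall's inequality the difference stays $o(1)$ up to time $c\log d$. This proves Proposition 1.

**Orthonormal teachers.** A symmetric critical point has $m=a\sum_nv_n$ with $Ka\kappa'(Ma^2)=t\kappa'(ta)$. So $a>0$, and squaring gives
$$(K^2-M^2)a^4-2K^2a^2+1=0 .$$
The only root with $a^2<1$ is the stated one. Every symmetric trajectory therefore converges to $X^*$. It follows that $X^*$ is the strict minimum of $L$ on the symmetric set, and hence is stable there.

**The Jacobian.** The orthogonal components obey $\dot w_i^\perp=-\sum_jH_{ij}(X)w_j^\perp$, with $H$ smooth and symmetric. Hence $\dot P=-HP-PH$. At $X^*$ all entries of $H$ equal $(1-Ma^2)\kappa'(Ma^2)$. So the Jacobian is block triangular, and its $P$-block has non-positive eigenvalues.

In the coordinates $u_{in}=u_i\cdot v_n$, the other block is $G\,(t^2\kappa''(ta)\,\mathrm{Id}-B)$, where
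$$(BY)_{in}=\kappa'(Ma^2)\sum_jY_{jn}+a^2\kappa''(Ma^2)\Big(K\sum_kY_{ik}+\sum_{j,k}Y_{jk}\Big).$$
The operator $B$ is positive semidefinite with kernel $\mathcal D$. The operator $G$ commutes with $B$. It equals $1-Ma^2$ on matrices with zero row sums and $(1-Ma^2)^3$ on their orthogonal complement. This block is therefore symmetric. Its largest eigenvalue is $(1-Ma^2)t^2\kappa''(ta)=\lambda$, with eigenspace $\mathcal D$. ∎

## B Proof of Theorem 1

Constants in this appendix may depend on $K$, $M$ and $\sigma$, but not on $d$ or on small $\eta$.

**The trajectories $X_\Xi$.** Write $F_0(X^*+Y)=AY+\mathcal N(Y)$, with $\mathcal N(Y)=O(|Y|^2)$. Proposition 2 gives $\|e^{A\tau}\|\le Ce^{\lambda\tau}$ for $\tau\ge0$. A trajectory has the required asymptotics exactly when
$$Y(\tau)=e^{\lambda\tau}\Xi+\int_{-\infty}^\tau e^{A(\tau-s)}\mathcal N(Y(s))\,ds.\tag6$$
On a half-line of sufficiently negative $\tau$, this is a contraction for $Y-e^{\lambda\tau}\Xi$ in the norm $\sup e^{-2\lambda\tau}|\cdot|$. This gives existence, uniqueness and continuity in $\Xi$. The construction can be carried out inside $\{P=0\}$, and it commutes with permutations. The trajectory extends to all times because $\nabla L$ is bounded. Multiplying $\Xi$ by a positive number shifts time.

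**One step.** Each $\Delta_i$ is bounded and depends on at most $K+M$ directions of $x$. Expanding the update therefore gives, for $X_k$ in a bounded set,
$$X_{k+1}=X_k+\frac\eta d\big(F_\eta(X_k)+O(1/d)\big)+Z_{k+1},\qquad F_\eta=F_0+\eta F_1.\tag7$$
Here $F_1$ has only a $P$-component, equal to $\mathbb E[\Delta_i\Delta_j]$. The $Z_k$ are martingale differences with conditional second moment $O(\eta^2/d^2)$.

The field $F_1$ is smooth up to the boundary of $\{P\succeq0\}$, by Gaussian integration by parts. It is positive semidefinite, so $F_\eta$ preserves this set. By (7) and the inequalities of Doob and Gronwall, the process follows the flow of $F_0$ on every bounded time window as $d\to\infty$ and then $\eta\to0$.

**The reference trajectory.** Let $\bar X$ solve $\dot{\bar X}=F_\eta(\bar X)$ from $(0,\sigma^2\mathrm{Id})$. It is symmetric. For every neighborhood of $X^*$ and all small $\eta$, it enters that neighborhood by a fixed time and remains there.

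To see this, use asymptotic stability to choose a smaller compact neighborhood, in the symmetric set, whose $F_0$-orbits stay well inside the given one. Choose also a time at which the $F_0$-flow maps this smaller neighborhood into its own interior. Up to that time, both properties persist for small $\eta$, and we iterate.

The Jacobian $DF_\eta(\bar X(\tau))$ commutes with $S_K\times S_M$. The representation $\mathcal D$ is absolutely irreducible and occurs only once among the order parameters. So the Jacobian preserves $\mathcal D^\perp$ and acts on $\mathcal D$ as a scalar $\lambda_\eta(\tau)$. Set
$$\Lambda(\tau)=\int_0^\tau\lambda_\eta,\qquad\text{and define $T$ by}\quad\Lambda(T)=\tfrac12\log d .$$
For small $\eta$ and large $\tau$, the Jacobian is uniformly close to $A$. This proves the claim about $T$. Using a norm adapted to $A$ on $\mathcal D^\perp$, it also shows that the propagator $U$ of the linearized equation satisfies, for $s\le\tau$,
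$$\|U(\tau,s)\|\le Ce^{\Lambda(\tau)-\Lambda(s)},\qquad\|U(\tau,0)(\mathrm{Id}-\Pi)\|\le Ce^{\Lambda(\tau)-c\tau}.\tag8$$

**The deviation.** Let $D=X-\bar X$, and stop the process if $|D|>1$. Then (7) gives
$$D(\tau)=U(\tau,0)D(0)+\sum_{\eta k/d\le\tau}U(\tau,\eta k/d)Z_k+\int_0^\tau U(\tau,s)\,O\big(|D(s)|^2+1/d\big)\,ds .$$
The sum is absent for $\eta=0$.

The variable $\sqrt d\,D(0)$ is tight, and $\Pi\sqrt d\,D(0)=\Xi$. On each interval $[j,j+1]$, the martingale with increments $U(\eta k/d,j)^{-1}Z_k$ has expected maximum $O(\sqrt{\eta/d})$. Moreover $\sum_je^{-\Lambda(j)}\le C$. Hence there is $B\ge1$ such that, with probability at least $1-\varepsilon/2$, the first two terms are bounded for all $\tau$ by $Be^{\Lambda(\tau)}/\sqrt d$ and $B\sqrt\eta\,e^{\Lambda(\tau)}/\sqrt d$ respectively.

Fix a small $r>0$ and define $T_r$ by $e^{\Lambda(T_r)}=r\sqrt d$. Suppose $|D|\le3Be^{\Lambda}/\sqrt d$ before a time $\tau\le T_r$. Then the third term is at most
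$$C\big(B^2r+d^{-1/2}\big)e^{\Lambda(\tau)}/\sqrt d .$$
So for small $r$ the bound on $D$ propagates up to $T_r$. This proves (i), since $T-T_r$ is bounded. Together with (8) it also gives
$$X(T_r)=X^*+r\Xi+O(r^2)+o(1)=X_\Xi(\lambda^{-1}\log r)+O(r^2)+o(1),$$
where $o(1)$ refers to $d\to\infty$ and then $\eta\to0$. In the same limit, $T_r-T\to\lambda^{-1}\log r$.

The difference $Y$ between $X_\Xi$ and a nearby $F_0$-trajectory satisfies $\dot Y=AY+O((e^{\lambda\tau}+|Y|)|Y|)$ for $\tau\le\tau_1$. By Gronwall's inequality, a difference $O(r^2)$ at time $\lambda^{-1}\log r$ remains $O(r)$ up to time $\tau_1$. Choosing first $r$, then $\eta_0$, then $d$ proves (ii). ∎

## C Proof of Theorem 2

By Theorem 1(ii), it suffices to prove the conclusions for $X_\Xi$, with room to spare and at a deterministic time. We work with the $K\times M$ matrix $u_{in}=u_i\cdot v_n$. Its rows are students and its columns are teacher neurons.

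Define $\gamma\in(0,1/8)$ by $1/(2+\delta)=1/2-4\gamma$, so that $M\le K^{1/2-4\gamma}$. Throughout, $K$ is large and constants depend only on $\gamma$. We write $\lesssim$ for a bound up to a constant, and $\tilde O$ for a bound up to a power of $\log K$.

### C.1 The exit direction

Center each row of $\sqrt dR(0)$ and rescale to get a matrix $\xi$ with $N(0,1)$ entries. Its rows are independent, and entries within a row are negatively correlated. Define $\theta_0<\theta_1$ by
$$\mathbb P(\xi_{11}\ge\theta_0)=\frac{\log^3K}K,\qquad\mathbb P(\xi_{11}\ge\theta_1)=\frac{\log^2K}K .$$
Let $\zeta$ be $\xi/\theta_1$ with its column means subtracted. It is a deterministic positive multiple of $\Xi$.

Call the position $(i,n)$ *heavy* if $\xi_{in}\ge\theta_0$, and *light* otherwise. Call $(i_n,n)$ the *winner* of column $n$. Put $\Gamma=\log\log K/(4\log K)$.

**Lemma 1.** *With probability $1-O(K^{-\gamma}\log K)$:*

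*(a) $|\zeta_{in}|\le2$, and $K^{-1}\sum_i\zeta_{in}^2\le1/\log K$ in every column.*

*(b) Each row has at most one heavy position, and each column has at most $2\log^3K$.*

*(c) Each winner is heavy, with $\zeta_{i_nn}\ge1/2$. It exceeds the other entries of its column of $\zeta$ by at least $K^{-1/2+3\gamma}$, and the light entries by at least $\Gamma$.*

**Proof.** Gaussian tail asymptotics give $\theta_1^2\sim2\log K$ and $1-\theta_0/\theta_1\sim2\Gamma$. Standard tail bounds give the following with probability $1-O(1/K)$: statement (a), the column count in (b), column means of $\xi$ of size $o(1)$, and $\max_i\xi_{in}\ge\theta_1$ for all $n$.

By negative correlation, some row has two heavy positions with probability at most $KM^2(\log^3K/K)^2=\tilde O(K^{-8\gamma})$.

Given the second largest entry of a column of $\xi$, the largest is a standard Gaussian conditioned to exceed it. The Gaussian hazard rate below $3\theta_1$ is $O(\theta_1)$. So, on the event above, the gap is below $\theta_1K^{-1/2+3\gamma}$ with probability $O(\theta_1^2K^{-1/2+3\gamma})$. A union bound over the $M$ columns finishes the proof. ∎

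Assume (a)–(c) from now on. In particular, the $i_n$ are distinct. The rest of the proof is deterministic.

### C.2 Initial condition and working hypothesis

Put
$$y_{in}=Ku_{in}/t,\qquad x_n=u_{i_nn},\qquad\rho_n=\sum_iu_{in}-t .$$
Shift time so that, at $\tau=0$, the linear term of (6) equals $K^{-5}\zeta$ in the coordinates $y$. This shift is deterministic.

In the coordinates $u$, the linearization is symmetric with top eigenvalue $\lambda\asymp1/K$. Each row of the vector field (2) is a sum of at most $2K$ terms with bounded derivatives, so the nonlinearity is $O(K^{3/2}|Y|^2)$ in Frobenius norm. The linear term has norm $O(K^{-5})$, so the correction in (6) is $O(K^{5/2}K^{-10})$. Therefore
$$y_{in}(0)=y^*+K^{-5}\big(\zeta_{in}+O(1/K)\big),\qquad y^*=Ka/t=1+O(K^{-2}),\tag9$$
and $\rho_n(0)=O(K^{-2})$.

Let $\ell=(\log^2K)/K$ and $\vartheta=K^{-1/2-\gamma}$. Note that $M\ell\le\vartheta$ and $M\ell^2\le K^{-3/2}$. We work on the maximal initial subinterval of $[0,25K\log K]$ on which the following hypothesis holds:

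**(H)** Light entries satisfy $|u_{in}|\le\ell$. Heavy entries other than winners satisfy $|u_{in}|\le K^{-\gamma}\vartheta$. For all $n$, $-\vartheta\le x_n\le4/5$ and $|\rho_n|\le\ell$.

We will improve every one of these bounds. By continuity, (H) then holds on the whole interval.

The *take-off time* $\tau_n$ is the first time that $x_n=\vartheta$. A row is *small* if it contains no winner, or if its winner has not yet taken off. Put $m_i=\max(\ell,\|u_i\|_\infty)$. Small rows have $m_i\le\vartheta$ and $\|u_i\|_1\le2\vartheta$.

### C.3 The forces

Let $h=\kappa'-1$, so that $h(z)=z^2/2+O(z^4)$. Then
$$\partial_n\phi(u)=\rho_n+\sum_jh(u\cdot u_j)u_{jn}-t\,h(t\,u\cdot v_n).$$
The net pull of teacher neuron $n$ and its winner is
$$q_n(v)=t\,h(tv)-x_nh(x_nv).$$
Write $p(x)=t\,h(tx)-x\,h(x^2)$, so that $q_n(x_n)=p(x_n)$. The derivative of $z\mapsto zh(zv)$ is comparable to $z^2v^2$ for $|z|,|v|\le4/5$. Hence
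$$|q_n(v)|\lesssim|t-x_n|\,v^2,\qquad \frac{p(x)}{x^2(t-x)}\asymp1\quad(0<x\le4/5).\tag{10}$$

**Lemma 2.** *Under (H),*
$$\partial_n\phi(u_i)=\rho_n-q_n(u_{in})+\begin{cases}\tilde O(m_iK^{-3/2}),&(i,n)\text{ heavy},\\ h(|u_i|^2)u_{in}+\tilde O(K^{-2-2\gamma}+m_iK^{-2}),&(i,n)\text{ light}.\end{cases}\tag{11}$$
*In a small row,*
$$\dot u_{in}=-\rho_n+q_n(u_{in})+\begin{cases}\tilde O(m_iK^{-3/2}),&(i,n)\text{ heavy},\\ \tilde O(K^{-2-2\gamma}),&(i,n)\text{ light}.\end{cases}\tag{12}$$

**Proof.** Write $i\sim j$ if the two rows have a heavy position in the same column. For $i\ne j$,
$$|u_i\cdot u_j|\le M\ell^2+m_i\ell+m_j\ell+\mathbf 1_{i\sim j}\,m_im_j .$$
We insert this into the sum over $j\notin\{i,i_n\}$, using $h(z)\lesssim z^2$ and $\sum_j|u_{jn}|=\tilde O(1)$.

- The first two terms contribute $\tilde O(K^{-3}+m_i^2K^{-2})$.
- The third contributes $\ell^2\,\tilde O(\vartheta^2+M\ell)=\tilde O(K^{-5/2})$. Here we separate rows without a winner from rows with one, and use that the latter are light in column $n$.
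- The fourth involves at most $2\log^3K$ rows. If $(i,n)$ is heavy, each of them has $m_j\le\vartheta$ and contributes $O(m_i^2\vartheta^3)$. If $(i,n)$ is light, then so is $(j,n)$, and $\min(m_i,m_j)\le\vartheta$. Each row then contributes $O(\vartheta^2\ell)$.

For $j=i_n$, write $u_i\cdot u_{i_n}=u_{in}x_n+r$. Then $|r|\le M\ell^2$ in the heavy case and $|r|\le M\ell^2+m_i\ell$ in the light case. Dropping $r$ costs $O(|u_{in}||r|+r^2)$, which is within the stated errors.

For $j=i\ne i_n$, the term is $h(|u_i|^2)u_{in}$. In a small row this is $O(\vartheta^4|u_{in}|)$, and every heavy non-winner lies in a small row. This proves (11).

In a small row, (11) gives $\|\nabla\phi(u_i)\|_\infty=\tilde O(1/K)$. Replacing $G$ by the identity in (2) therefore costs $\tilde O(m_i\vartheta/K)$. This proves (12). ∎

### C.4 The winners

By (11), $\partial_k\phi(u_i)=\tilde O(1/K)$ at every light position $(i,k)$. So in the row $i=i_n$,
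$$u_i\cdot\nabla\phi(u_i)=x_n\big(\rho_n-p(x_n)\big)+\tilde O(K^{-3/2}).\tag{13}$$
By (2), the light entries of this row move at speed $\tilde O(1/K)$, and
$$\dot x_n=(1-x_n^2)^3\big(p(x_n)-\rho_n\big)+\tilde O(K^{-3/2}).\tag{14}$$

Now sum the velocities in column $n$. The $K-M$ rows without a winner obey (12) and have $\sum u_{in}^2=\tilde O(1/K)$. Thus
$$\dot\rho_n=-(K-M)\rho_n+\dot x_n+\tilde O(M/K).$$
Before take-off, $\dot x_n=\tilde O(1/K)$. Consequently
$$|\rho_n(\tau)|\le\int_{\min(\tau,\tau_n)}^\tau e^{-(K-M)(\tau-\tau')}|\dot x_n(\tau')|\,d\tau'+\tilde O(M/K^2).\tag{15}$$
With (14), this gives
$$|\rho_n(\tau)|\lesssim K^{-1}\sup_{\tau'\le\tau}x_n(\tau')^2+\tilde O(K^{-3/2})\lesssim1/K,$$
which improves the bound on $\rho_n$ in (H).

Since $\vartheta^2\gg K^{-3/2}$, equations (10) and (14) now show that after take-off $\dot x_n\gtrsim x_n^2$, until $x_n$ reaches $t/2$. This takes time $O(1/\vartheta)$. From then on,
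$$\dot x_n=-A_n(\tau)(x_n-t)+O(1/K),\qquad A_n\asymp1 .$$
In particular $\vartheta\le x_n\le t+O(1/K)<4/5$ after take-off, and
$$\int_{\tau_n}^\tau|t-x_n|\lesssim1/\vartheta,\qquad\int_{\tau_n}^\tau|\dot x_n|\lesssim\log K.\tag{16}$$

### C.5 A column before take-off

Use the slow time $s=\tau/(8K)$, with derivatives denoted by primes. Note that $s\lesssim\log K$. Put $\omega(s)=K^{-5}e^{2s}$.

Before $\tau_n$ we have $q_n(v)=\frac12t^3v^2(1+O(\vartheta^2))$ for $|v|\le\vartheta$. So in small rows, (12) becomes
$$y_{in}'=y_{in}^2+b_n+e_{in},\qquad b_n=-2K^2\rho_n/t^5.\tag{17}$$
The error is $\tilde O(K^{-1/2})(1+y_{in}^2)$ at heavy positions and $\tilde O(K^{-2\gamma})$ at light ones.

**Errors at early times.** While the rows are very close together, we need errors proportional to their spread $S=\max_{i,j}\|y_i-y_j\|_\infty$. Each column of $y$ has mean $1+O(1/K)$. So while $S\le1$, all rows lie in the cube $\|u\|_\infty\le3/K$.

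The error in (17) is $2K^2/t^5$ times the value at $u_i$ of the map
$$u\mapsto-G(u)\nabla\phi(u)+\rho-\tfrac12t^3u^{\circ2},$$
where $u^{\circ2}$ is the entrywise square. On the cube, this map has Lipschitz constant $O(M/K^2)$ in the maximum norm. Indeed, $(\mathrm{Id}-G)\nabla\phi$ contributes $O(M/K^2)$, the sum over students contributes $O(M^2/K^3)$, and the Taylor remainder of the teacher term contributes $O(K^{-3})$.

Hence $|e_{in}-e_{jn}|\lesssim K^{-1/2}S$, and the upper derivative of $S$ satisfies
$$S'\le\big(2+2S+O(K^{-1/2})\big)S .$$
By (9), it follows that $S\le6\omega$ as long as $\omega\le K^{-\gamma}$. During this period we move the common term $e_{1n}$ into $b_n$. Then, at all times before $\tau_n$,
$$e_{in}=\begin{cases}\omega\,\tilde O(K^{-1/2+\gamma})(1+y_{in}^2),&(i,n)\text{ heavy},\\ \omega\,\tilde O(K^{-\gamma}),&(i,n)\text{ light}.\end{cases}\tag{18}$$

**Approximate invariants.** Fix the column $n$ and drop its index. Define
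$$\bar y'=\bar y^2+b,\qquad E'=2\bar yE,\qquad J'=E,$$
with $\bar y(0)=y^*$, $E(0)=K^{-5}$ and $J(0)=0$. For small rows put $z_i=y_i-\bar y$ and $\chi_i=z_i/(E+Jz_i)$. Direct differentiation gives
$$z_i=\frac{E\chi_i}{1-J\chi_i},\qquad\chi_i'=\frac{(1-J\chi_i)^2}E\,e_i,\qquad\chi_i(0)=\zeta_i+O(1/K).\tag{19}$$

We use a second continuity argument, with the hypotheses
$$|\bar y-1|\le\tfrac12,\qquad\tfrac12\le E/\omega\le2,\qquad J\le4,\qquad|\chi_i|\le3.\tag{20}$$
Under (20) we have $\omega\le K^{-5}+4J$, so $E\lesssim1$. Since $\chi_i$ stays bounded, $E+Jz_i$ cannot vanish. Therefore $1-J\chi_i=E/(E+Jz_i)>0$. Also $(1+y_i^2)(1-J\chi_i)^2\lesssim1$ by (19).

Integrating (19) with the bounds (18) gives
$$\chi_i-\zeta_i=\tilde O(K^{-1/2+\gamma})\ \text{ (heavy)},\qquad\chi_i-\zeta_i=\tilde O(K^{-\gamma})\ \text{ (light)}.$$
These errors are much smaller than the gaps in Lemma 1(c). Thus $|\chi_i|\le2+o(1)$ and $J<1/\chi_{i_n}\le2+o(1)$.

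For $i\ne i_n$ we have $1-J\chi_i\ge\min(1,1-\chi_i/\chi_{i_n})$. This is at least $\Gamma/3$ at light positions and at least $K^{-1/2+3\gamma}/3$ at heavy ones. By (19), $x_n>0$, and in small rows
$$|u_{in}|\lesssim\frac{\log K}K\ \text{ (light)},\qquad|u_{in}|\lesssim K^{-2\gamma}\vartheta\ \text{ (heavy, }i\ne i_n).\tag{21}$$

It remains to control $\bar y$. The average of $y_i-\bar y$ over all rows is $1-\bar y+O(1/K)$. Heavy positions and rows that are no longer small contribute $\tilde O(\vartheta)$ to this average. For the other rows write
$$z_i=E\chi_i+\frac{EJ\chi_i^2}{1-J\chi_i}.$$
The first terms contribute $\tilde O(K^{-\gamma})$, because $\sum_i\zeta_i=0$. The second terms contribute $O(E/(\Gamma\log K))$, by Lemma 1(a). Hence
$$|\bar y-1|\le\tilde O(K^{-\gamma})+O(E/\log\log K).$$
Since $\int E=J\le4$, both $\bar y-1$ and $\log(E/\omega)=2\int(\bar y-1)$ are $o(1)$.

All the bounds in (20) have now been improved, so they hold until take-off. Finally, $J=(1+o(1))(\omega-K^{-5})/2$ and $J\le2+o(1)$. So $\omega\le5$ before take-off. Take-off must therefore occur by $\tau=24K\log K$, provided (H) holds that long.

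### C.6 A column after take-off

Let $\tau\ge\tau_n$, and integrate (12) in a row that is still small. The error terms integrate to $o(1/K)$. By (10) and (16), the integral of $|q_n(u_{in})|$ is $O(\ell^2/\vartheta)=o(1/K)$ at light positions and $O(K^{-2\gamma}\vartheta)$ at heavy ones. Up to these errors, every such entry moves by the same amount $-\int_{\tau_n}^\tau\rho_n$.

Consider the $(1-o(1))K$ light entries of column $n$ that lie in rows without a winner. Their sum is $t+\rho_n-x_n+\tilde O(\vartheta)=O(1)$ at all times. Therefore $\int_{\tau_n}^\tau\rho_n=O(1/K)$, and (21) continues to hold in small rows.

### C.7 A row after take-off

Let $v=u_{i_nk}$ with $k\ne n$, and let $\tau\ge\tau_n$. Write $u=u_{i_n}$. We combine (2), (11) and (13), and use $p(x_n)\ge-O(1/K)$. This gives
$$\dot v=-A(\tau)\,v-(1-|u|^2)\rho_k+\tilde O(K^{-2}),\tag{22}$$
where
$$A=(1-|u|^2)\big[h(|u|^2)+(2-|u|^2)\,x_n\max(p(x_n),0)\big]\ge0 .$$
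Once $x_n\ge t/2$ we have $A\gtrsim1$. By C.4,
$$\int_{\tau_n}^\tau\exp\Big(-\int_{\tau'}^\tau A\Big)d\tau'\lesssim1/\vartheta .$$

We bound $\rho_k$ by (15). By (16), the first term of (15) has time integral $O(\log K/K)$. The remaining forcing in (22) contributes $\tilde O(M/(K^2\vartheta))=o(1/K)$. The row was small up to $\tau_n$, so $|v(\tau_n)|\lesssim\log K/K$ by (21). Hence $|v|\lesssim\log K/K$.

Every bound in (H) has now been improved. So (H) holds on all of $[0,25K\log K]$, and $\tau_n\le24K\log K$ for every $n$.

### C.8 The final state

At least $K\log K$ units of time remain after the last take-off. After $O(1/\vartheta)$ of them, C.4 gives $|x_n-t|+|\dot x_n|\lesssim1/K$ for every $n$. Then (15) improves to $\rho_n=\tilde O(K^{-3/2})$. After a further time $O(\log K)$, equations (14) and (22) show that every entry of $u_{i_n}-t_n$ is $\tilde O(K^{-3/2})$.

At $\tau=25K\log K$ we therefore have
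$$|w_{i_n}-v_n|\lesssim|u_{i_n}-t_n|=\tilde O(K^{-5/4}).$$
By (H), all other rows have $|w_i|=o(K^{-1/2})$.

To bound the loss, write $\kappa(z)=z+\sum_{j\ge3}\kappa_jz^j$ with $\kappa_j\ge0$, and put $\Phi(u)=(\sqrt{\kappa_j}\,u^{\otimes j})_{j\ge3}$. By (1),
$$2L=|\rho|^2+\Big\|\sum_i\Phi(u_i)-\sum_n\Phi(t_n)\Big\|^2 .$$
On $|u|\le4/5$, the map $\Phi$ is Lipschitz with an absolute constant, and $\|\Phi(u)\|\lesssim|u|^3$. The winners, paired with their teacher neurons, contribute $\tilde O(MK^{-5/4})=\tilde O(K^{-3/4})$ to the norm. The other rows contribute $\tilde O(K(M\ell^2)^{3/2}+M\vartheta^3)=\tilde O(1/K)$. Also $|\rho|=\tilde O(K^{-5/4})$. Thus $L=\tilde O(K^{-3/2})$.

Theorem 1(ii), with $\varepsilon$ small enough in terms of $K$, now gives Theorem 2 with $c=\gamma/2$. ∎

## D Proof of Theorem 3

Let $K=M$, let $\Pi_1=\mathbf 1\mathbf 1^\top/M$, and take $\Xi_0=\mathrm{Id}-\Pi_1$. The trajectory $X_{\Xi_0}$ is invariant under simultaneous permutations of students and teachers. So the matrix $U=(u_{in})$ has the form
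$$U=t\big(s\,\Pi_1+r\,(\mathrm{Id}-\Pi_1)\big).$$
We have $r>0$ at all times, since $r=0$ is invariant. Let $\alpha,\beta$ be the diagonal and off-diagonal entries of $U$, and let $Q,Q'$ be those of $UU^\top$.

**Boundedness.** By (3) and (5), $|w_i|$ decreases when $Q$ is near $1$, unless $Q'$ is near $-1$. Since $Q'\ge-Q/(M-1)$, the exception requires $M=2$ and $u_1+u_2$ near $0$. By (1), the loss is then near that of the zero network, which exceeds $L(X^*)$ by Proposition 2. This is impossible, because $L<L(X^*)$ along the trajectory.

The trajectory thus converges to a critical point. The limit has $r>0$, since $X^*$ is the only symmetric critical point.

**The critical point is the teacher.** Criticality reads $\kappa'(UU^\top)\,U=t\,\kappa'(tU)$, with $\kappa'$ applied entrywise. Let $\mathcal A(s,r)$ and $\mathcal B(s,r)$ be the eigenvalues of $\kappa'(tU)$ on $\mathbf 1^\perp$ and on $\mathbf 1$. Then
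$$r\,\mathcal A(s^2,r^2)=\mathcal A(s,r),\qquad s\,\mathcal B(s^2,r^2)=\mathcal B(s,r).\tag{23}$$
The off-diagonal entry of the same equation is
$$ts\,\kappa'(Q')+\big(\kappa'(Q)-\kappa'(Q')\big)\beta=t\,\kappa'(t\beta).\tag{24}$$
Since $\mathcal B>0$, we have $s>0$. Then $\alpha>|\beta|$, so $\mathcal A(s,r)=\kappa'(t\alpha)-\kappa'(t\beta)>0$. There are three cases.

*(i) Both $s,r\ge1$, or both $s,r\le1$.* Entrywise products of the two projections are positive semidefinite. So $\mathcal A$ and $\mathcal B$ are power series in $(s,r)$ with non-negative coefficients. By monotonicity, (23) forces $s=r=1$.

*(ii) $s>1>r$.* Then $\beta>0$ and $Q'=t\beta(s+r)>t\beta$. The left side of (24) exceeds the right side, a contradiction.

*(iii) $r>1>s$.* Then $\beta<0$, so (24) gives $\kappa'(Q')\ge\kappa'(t\beta)/s$. With $\theta=2/M$,
$$Q^2-Q'^2=t^4r^2\big((1-\theta)r^2+\theta s^2\big)\ge rs\cdot t^4r\big((1-\theta)r+\theta s\big)=rs\,\big((t\alpha)^2-(t\beta)^2\big).$$
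Now use the identity
$$\kappa'(y)-\kappa'(z)=\kappa'(z)\Big[\big(1-(y^2-z^2)\kappa'(z)^2\big)^{-1/2}-1\Big].$$
Both $\kappa'(z)$ and $(y^2-z^2)\kappa'(z)^2$ are larger at $(y,z)=(Q,Q')$ than at $(t\alpha,t\beta)$. So $\mathcal A(s^2,r^2)>\mathcal A(s,r)$, which contradicts (23).

Hence $U=t\,\mathrm{Id}$, which is the teacher.

**Conclusion.** At the teacher, the Hessian of $L$ is a positive multiple of the Gram matrix of the functions $g'(v_n\cdot x)\,x_k$. These functions are linearly independent. Indeed, suppose $\sum_ng'(v_n\cdot x)\,(b_n\cdot x)\equiv0$. Let $x\to\infty$ in the open cone where $|v_n\cdot x|$ is strictly the smallest. The $n$-th Gaussian factor dominates there, so $b_n=0$.

Each permutation of the teacher is therefore a non-degenerate minimum. It has an attracting neighborhood whose size does not depend on $d$, because gradient flow stays in a subspace of dimension at most $2M$.

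Let $\mathcal O\subset\mathcal D$ be the set of $\Xi$ for which $X_\Xi$ converges to a permutation of the teacher. It is an open cone containing $\Xi_0$, so $p_M=\mathbb P(\Xi\in\mathcal O)>0$. For $M=2$ the space $\mathcal D$ is a line, and exchanging the two students maps $\Xi_0$ to $-\Xi_0$. Hence $p_2=1$. Both claims now follow from Theorem 1(ii) with $\tau_1$ large. ∎
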